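\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{enumerate}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of Long-term Fairness in the Labor Market, with the Hypotheses It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu and Chen argued that requiring statistical parity at the entrance to a labor market leads two groups to a unique, stable, symmetric steady-state. We give a short proof of their theorem in corrected form. A correction is unavoidable, because the printed statement is false: its hypotheses allow stable unequal outcomes and wages that never settle, and equality need not arrive in finite time. Under a bound on reputational feedback that the original proof uses but the statement omits, we show that the gap between groups vanishes geometrically along every wage path and that there is exactly one steady-state. This state is stable and attracts all paths when the wage feedback is also bounded, a condition that includes the fixed-wage case treated by the original proof. Our argument consists of one inequality and the intermediate value theorem, and it covers lagged reputations and irregular wage revisions. Examples show that neither bound can be raised.
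\end{abstract}
\maketitle

\section{Introduction}
A hiring rule, whether applied by a person or by an algorithm, affects more than the candidates it ranks. It also changes what the next cohort finds it worthwhile to learn. Economists have long studied how beliefs about a group shape its members' prospects \cite{phelps,arrow}, and how the resulting investments can keep equally able groups apart \cite{coate}. A fairness constraint should therefore be judged partly by where it takes the market in the long run.

Hu and Chen \cite{hu2018} proposed an influential answer. In their model, firms must admit the two groups at equal rates to a Temporary Labor Market (TLM) and may then hire freely in a Permanent Labor Market (PLM). Their main result \cite[Theorem 3.1]{hu2018} says that the market has a unique stable symmetric steady-state with a unique stable wage, and that group reputations are equal after some time $T$. The proof factors the dynamics into two maps and applies Banach's fixed point theorem to their composition.

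\emph{We do not prove that statement as printed, since it is false.} It assumes only that qualification increases with reputation, whereas its proof asserts that this dependence is nonexpansive, which does not follow. The proof also iterates a map in which the wage is held fixed, and it reads convergence in the limit as equality in finite time. Theorem~\ref{thm:fail} gives a counterexample at each of these three points.

Our main result, Theorem~\ref{thm:main}, proves fairness, existence, uniqueness and stability under explicit hypotheses that are weaker than those the original argument relies on. The idea is to compare the two groups at the same wage. A group's success rate is an average of the success rates of its qualified and unqualified members, and parity makes these two rates the same in both groups. Only the weights differ, so the gap between groups shrinks whatever the wage does. What remains is to find the zero of an increasing function of one variable. No self-map of the full system has to be constructed, and no result of \cite{hu2018} is invoked.

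Section 2 sets out the model. Section 3 states the corrected theorem and compares it with markets in which the feedback is unrestricted. Section 4 discusses the consequences, and the Appendix contains all proofs.

\subsection{Related Work}
The model is due to Hu and Chen \cite{hu2018}, who gave a preliminary version in \cite{hu2017}. So is the observation that the difference in group outcomes is a multiple, smaller than one in absolute value, of the difference in qualification rates. Our inequality (\ref{eq:key}) combines that observation with the feedback bound. Our contribution is the shorter route from there to the conclusion, the treatment of the lag and the moving wage, and the counterexamples. We know of no earlier corrected proof for this model.

The closest later work studies different dynamics. Mouzannar, Ohannessian, and Srebro \cite{mouzannar} obtain equality under demographic parity by contracting the difference between groups, as we do in part (i) of Theorem~\ref{thm:main}. Zhang et al.\ \cite{zhang} give conditions for a unique equilibrium of qualification rates, and they point out that uniqueness does not exclude oscillation. Coate and Loury \cite{coate} had already shown that affirmative action can leave groups unequal.

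Our way of handling delays is standard. Bounding a sequence by its recent maximum is a discrete Halanay-type argument (see \cite{liz}), and maximum-norm contractions are known to tolerate outdated information \cite{bertsekas}. We prove the few lines we need. The oscillating wage in Theorem~\ref{thm:fail} is an instance of the cobweb cycle \cite{ezekiel}.

\section{Model}
We work with the recursive system displayed in \cite[Theorem 3.1]{hu2018}, including its rule for worker effort. The repeated game that motivates this rule plays no part in our argument. We make explicit the continuity of the primitives, and we correct one normalization.

\subsection{General Setup}
Groups $\mu\in\{B,W\}$ have population shares $\sigma_B+\sigma_W=1$. A fraction $\ell\in(0,1]$ of each is admitted to the skilled pipeline. Let $g^\mu_t\in[0,1]$ be the fraction of admitted members of group $\mu$ who produce good outcomes at time $t$. The lag $\tau\ge0$ is an integer, and the \emph{history} $(g^B_j,g^W_j)_{-\tau\le j\le0}$ is arbitrary. Put
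\[
x^\mu_t=\frac1{\tau+1}\sum_{j=t-\tau}^{t}g^\mu_j,\qquad
y_t=\sigma_Bg^B_t+\sigma_Wg^W_t .
\]
The reputation of group $\mu$ is $\pi^\mu_t=\ell x^\mu_t$, the recent fraction of all its members who produce good outcomes.

This agrees with the verbal definition in \cite{hu2018} and with the scaling in its proof. The formula printed in the theorem has $\sigma_\mu\ell/\tau$ in front of the sum instead. The factor $\sigma_\mu$ must be dropped: all outcomes after time $0$ lie in the interval $[p_U,p_H]$ defined below, so that factor alone would keep reputations apart whenever $\sigma_Bp_H<\sigma_Wp_U$. With equal shares the two formulas differ only by a common constant, and when also $\tau=1$ they coincide.

The wage function $w$ is continuous and nonincreasing, with values in $[\underline w,\bar w]\subset(0,\infty)$. The wage at time $t\ge0$ is
\[
w_t=w(\ell y_{n(t)}),\qquad -\tau\le n(t)\le t,\qquad n(t)\to\infty,
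\]
where $n(t)$ is the date whose supply of good workers was used at the latest revision. Any such schedule is allowed. The Poisson revisions of \cite{hu2018} produce one almost surely.\footnote{One may also hold an arbitrary opening wage until the first revision. This changes finitely many steps and affects none of our limit arguments.}

\subsection{Temporary Labor Market}
Parity admits the same top fraction of each group by ability. Admitted workers therefore share a common ability distribution $F$, which we take to be continuous. A group influences its investment threshold $\hat\eta$ only through its reputation, and the fraction of its admitted members who are qualified is
\[
\gamma^\mu_t=\phi(\hat\eta(\pi^\mu_t))=\psi(x^\mu_t),
\qquad \psi(x):=\phi(\hat\eta(\ell x)).
\]
Here $\phi$ and $\hat\eta$ are increasing. As in the original proof, the map $\psi:[0,1]\to[0,1]$ is the same for both groups.

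\subsection{Permanent Labor Market}
A worker is qualified or unqualified, $\rho\in\{Q,U\}$. She produces a good outcome with probability $p_H$ under high effort and $p_\rho$ under low effort, where $p_U<p_Q<p_H$ and $p_H-p_U<1$. High effort costs $e_\rho(\theta)$, a continuous, strictly decreasing function of ability, with $e_U>e_Q$. At wage $v$ she exerts it when her ability is at least $\theta_\rho(v)=e_\rho^{-1}(v(p_H-p_\rho))$.

Workers of status $\rho$ thus succeed at the rate
\[
s_\rho(v)=p_H-(p_H-p_\rho)F(\theta_\rho(v))\in[p_\rho,p_H],
\]
which is continuous and nondecreasing in $v$. Averaging over status gives
\begin{equation}\label{eq:dyn}
\begin{aligned}
g^\mu_{t+1}&=f(x^\mu_t,w_t),\\
f(x,v)&:=\psi(x)\,s_Q(v)+(1-\psi(x))\,s_U(v).
\end{aligned}
\end{equation}
Substituting for $s_Q$ and $s_U$ recovers the recursion of \cite{hu2018} term by term. A \emph{path} is a solution of (\ref{eq:dyn}) with the wage rule above, and a \emph{steady-state} is a constant path.

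\begin{table}[ht]
\small\centering
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Meaning\\ \hline
$g^\mu_t$ & success rate of admitted members of group $\mu$\\
$x^\mu_t$ & average of $g^\mu$ over the last $\tau+1$ dates\\
$\pi^\mu_t=\ell x^\mu_t$ & reputation of group $\mu$\\
$y_t$ & success rate of all admitted workers\\
$n(t)$ & date on which the wage $w_t$ is based\\
$\psi(x)$ & qualified fraction, given recent success $x$\\
$s_\rho(v)$ & success rate of status $\rho$ at wage $v$\\
$q,\ r$ & strengths of reputational and wage feedback
\end{tabular}
\end{table}

\section{Results}
Past outcomes act on future ones through reputation and through the wage. We first bound the strength of each channel, and then show what happens when a bound is removed.

\subsection{Feedback and Steady-States}
The two conditions are as follows.
\begin{itemize}
\item[(R)] The map $\psi$ is $L$-Lipschitz, and
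\[
q:=L\max_{v\in[\underline w,\bar w]}|s_Q(v)-s_U(v)|<1 .
\]
\item[(W)] The two maps $y\mapsto s_\rho(w(\ell y))$ are $r$-Lipschitz on $[0,1]$, and $q+r<1$.
\end{itemize}
The original proof takes $L=1$, which gives $q\le p_H-p_U<1$. It also holds the effort thresholds $\theta_\rho$ fixed as it iterates, which gives $r=0$. Its setting therefore satisfies both conditions.

\begin{theorem}\label{thm:main}
Suppose that firms obey statistical parity in the TLM and that \textup{(R)} holds.
\begin{enumerate}[(i)]
\item \textup{(Fairness.)} For every history, and every sequence of wages in $[\underline w,\bar w]$,
\[
|\pi^B_t-\pi^W_t|\le \ell\,q^{\lfloor t/(\tau+1)\rfloor}\qquad(t\ge0).
\]
\item \textup{(Existence and uniqueness.)} There is exactly one steady-state. It is symmetric, with a common success rate $\tilde g$, a common reputation $\tilde\pi=\ell\tilde g$, and wage $\tilde w=w(\tilde\pi)$.
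\item \textup{(Stability.)} If \textup{(W)} also holds, then on every path $\max_\mu|g^\mu_t-\tilde g|$ never exceeds its largest value in the history, and
\[
g^\mu_t\to\tilde g,\qquad \pi^\mu_t\to\tilde\pi,\qquad w_t\to\tilde w .
\]
\end{enumerate}
\end{theorem}

All three parts come from one consequence of (\ref{eq:dyn}) and (R). At any wage $v$,
\begin{equation}\label{eq:key}
\begin{aligned}
|f(x,v)-f(x',v)|&=|s_Q(v)-s_U(v)|\,|\psi(x)-\psi(x')|\\
&\le q\,|x-x'| .
\end{aligned}
\end{equation}
Since both groups face the same wage, (\ref{eq:key}) shrinks the gap between them by a factor $q$ every $\tau+1$ periods. A steady-state must then be symmetric. There cannot be two of them, because a higher success rate reproduces itself less than one for one through reputation and can only lower the wage. Finally, a deviation from the steady-state returns through the two channels with total weight at most $q+r$. The Appendix gives these steps in full.

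The convergence time of \cite{hu2018} now depends on a tolerance. For $q,\varepsilon\in(0,1)$, part (i) says that reputations differ by at most $\varepsilon$ from time
\[
T=(\tau+1)\lceil\log\varepsilon/\log q\rceil
\]
onward. Condition (W) is needed only to make the wage settle, as the next statement shows.

\begin{prop}\label{prop:wage}
Under \textup{(R)} alone, a path converges to the steady-state if and only if its wage converges.
\end{prop}

\subsection{Comparison with Unrestricted Feedback}
Each market below obeys statistical parity, has a strictly increasing $\psi$, and has $\sigma_B=\sigma_W=\frac12$ and $\tau=1$. Our reputation formula then coincides with the printed one, so these markets are counterexamples to \cite[Theorem 3.1]{hu2018} exactly as it is stated.

\begin{theorem}\label{thm:fail}
\leavevmode
\begin{enumerate}[(i)]
\item For every $q\ge1$ there is a market with that value of $q$, and with $r=0$, which has two symmetric steady-states and an asymmetric one. If $q>1$, all three are locally asymptotically stable.
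\item There is a market satisfying \textup{(R)} and \textup{(W)} with a path on which $\pi^B_t<\pi^W_t$ for all $t$.
\item For every $\varepsilon>0$ there is a market with $L=1$ and $q+r<1+\varepsilon$, and a history, from which neither outcomes nor the wage converge under any revision schedule.
\end{enumerate}
\end{theorem}

In the first market, qualification rises steeply over a middle range of reputations. One group can remain below this range while the other remains above it. In the second, the gap shrinks but stays positive. In the third, a high wage induces everyone to exert effort, the resulting supply depresses the wage, and effort collapses until the wage rises again.

Thus the bound $1$ cannot be raised in either (R) or (W), and limits cannot be replaced by equality at a finite time. We do not claim that the two conditions are necessary in every individual market.

\section{Discussion}
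Parity ensures that workers of the same qualification status perform equally well in both groups. It does not ensure that the groups become equally qualified. That further step depends on how sharply investment responds to reputation, which is an empirical matter. Where the response is steep, a market can comply with the constraint forever and remain unequal.

Equality between groups also turns out to be more robust than stability of the market. Part (i) of Theorem~\ref{thm:main} uses only the fact that both groups face the same wage, so it survives arbitrary wage shocks. Its proof is unchanged if $\psi$ itself depends on the wage, provided the same Lipschitz bound holds at each wage. In the third market of Theorem~\ref{thm:fail}, the groups become equal while passing through booms and slumps together.

We have not examined the welfare comparison with unconstrained hiring in \cite{hu2018}. It would also be useful to find the exact condition for almost sure convergence under Poisson revisions, which may be weaker than a condition covering every schedule.

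\section*{Appendix}
\noindent\textbf{Proof of Theorem~\ref{thm:main}}

(i) Let $M_t=\max_{t-\tau\le j\le t}|g^B_j-g^W_j|$. Then $|x^B_t-x^W_t|\le M_t$, so (\ref{eq:key}) gives
\[
|g^B_{t+1}-g^W_{t+1}|\le qM_t .
\]
Hence $M_t$ is nonincreasing and $M_{t+\tau+1}\le qM_t$. The claim follows because $M_0\le1$ and $|\pi^B_t-\pi^W_t|\le\ell M_t$.

(ii) By (i), every steady-state is symmetric. Steady-states therefore correspond to zeros in $[0,1]$ of the continuous function
\[
h(x)=x-f(x,w(\ell x)),
\]
which satisfies $h(0)\le0\le h(1)$. Let $x<x'$. Since $w$ is nonincreasing and $f$ is nondecreasing in the wage, (\ref{eq:key}) gives
\[
f(x',w(\ell x'))\le f(x',w(\ell x))\le f(x,w(\ell x))+q(x'-x).
\]
So $h$ is strictly increasing and has exactly one zero $\tilde g$.

(iii) Let $d_t=\max_\mu|g^\mu_t-\tilde g|$, and write
\[
g^\mu_{t+1}-\tilde g=\big[f(x^\mu_t,w_t)-f(\tilde g,w_t)\big]+\big[f(\tilde g,w_t)-f(\tilde g,\tilde w)\big].
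\]
Apply (\ref{eq:key}) to the first bracket. Apply (W) to the second, noting that $f(\tilde g,\cdot)$ is a fixed convex combination of $s_Q$ and $s_U$ and that $|y_{n(t)}-\tilde g|\le d_{n(t)}$. This yields
\[
d_{t+1}\le q\max_{t-\tau\le j\le t}d_j+r\,d_{n(t)} .
\]
By induction, $d_t\le\max_{-\tau\le j\le0}d_j$ for all $t$. Since $n(t)\to\infty$, the number $D=\limsup_t d_t$ satisfies $D\le(q+r)D$, so $D=0$. Reputations converge by averaging, and the wage converges by continuity of $w$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:wage}}

If outcomes converge, so does $w_t=w(\ell y_{n(t)})$. Conversely, suppose $w_t\to v$. The intermediate value theorem gives $z\in[0,1]$ with $f(z,v)=z$. For $d_t=\max_\mu|g^\mu_t-z|$, inequality (\ref{eq:key}) gives
\[
d_{t+1}\le q\max_{t-\tau\le j\le t}d_j+|f(z,w_t)-f(z,v)| .
\]
The last term tends to zero, so $\limsup d_t\le q\limsup d_t$ and $d_t\to0$. Then $v=\lim w(\ell y_{n(t)})=w(\ell z)$. Hence $h(z)=0$ and $z=\tilde g$. \qed

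\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:fail}}

Throughout, $p_U=\frac14$, $p_H=\frac34$, the distribution $F$ is uniform on $[1,2]$, and wages lie in $[\frac12,4]$.

For (i) and (ii), take any such wage function, and let $p_Q=\frac12$, $e_Q(\theta)=1/(8\theta)$ and $e_U(\theta)=4/\theta$. Then
\[
\theta_Q(v)=\frac1{2v}\le1,\qquad \theta_U(v)=\frac8v\ge2 .
\]
Thus $s_Q\equiv\frac34$ and $s_U\equiv\frac14$, so $r=0$ and
\[
g^\mu_{t+1}=\tfrac14+\tfrac12\psi(x^\mu_t).
\]

(i) Fix $a\in[\frac13,\frac12)$. Let $\psi(x)=x/2$ on $[0,a]$, let $\psi(x)=(1+x)/2$ on $[1-a,1]$, and interpolate linearly in between.\footnote{Such maps arise from investment costs of the kind allowed in \cite{hu2018}. With a constant wage $v$ and admission cutoff $\bar\theta$, the cost $c_\pi(\theta,\eta)=v\bar\theta\eta/(\theta\pi)$ gives the threshold $\hat\eta(\pi)=\pi$. One then takes $\phi(\eta)=\psi(\min\{\eta/\ell,1\})$.} The largest slope is $L=(1-a)/(1-2a)$, so $q=L/2$ takes every value in $[1,\infty)$ as $a$ varies.

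The update map equals $\frac14+\frac x4$ on $[0,a]$ and $\frac12+\frac x4$ on $[1-a,1]$, so it fixes $\frac13$ and $\frac23$. The groups evolve independently. Hence
\[
(g^B,g^W)=(\tfrac13,\tfrac13),\quad(\tfrac23,\tfrac23),\quad(\tfrac13,\tfrac23)
\]
are all steady-states. If $q>1$, then $a>\frac13$, and the update map has slope $\frac14$ within distance $a-\frac13$ of either fixed point. For a history in that neighborhood, each new deviation is at most a quarter of the larger of the preceding two. All three states are therefore locally asymptotically stable.

(ii) Take $\psi(x)=x$, so that $q=\frac12$. Start with $g^B_j<g^W_j$ for $j=-1,0$. Since
\[
g^W_{t+1}-g^B_{t+1}=\tfrac12(x^W_t-x^B_t),
\]
induction gives $g^B_t<g^W_t$, and hence $\pi^B_t<\pi^W_t$, for all $t\ge0$.

(iii) Fix $\delta\in(0,\frac12)$. Take $p_Q=\frac14+\delta$, $\psi(x)=x$ and $e_\rho(\theta)=2(p_H-p_\rho)/\theta$, so that $\theta_Q(v)=\theta_U(v)=2/v$. For $y\in[p_Q,p_H]$ put
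\[
u(y)=\frac{y-p_Q}{p_H-p_Q},\qquad w(\ell y)=\frac2{1+u(y)} .
\]
Extend $w$ to a continuous, strictly decreasing function with values in $[\frac12,4]$. Set $u=0$ below $p_Q$ and $u=1$ above $p_H$. Then, for every $y\in[0,1]$,
\[
s_\rho(w(\ell y))=p_H-(p_H-p_\rho)\,u(y).
\]
Here $q=p_Q-p_U=\delta$ and $r=1/(1-2\delta)$, so $q+r\to1$ as $\delta\to0$.

Call a date \emph{low} if both groups' outcomes are at most $p_Q$, and \emph{high} if both equal $p_H$. If $n(t)$ is low, then $s_Q(w_t)=s_U(w_t)=p_H$, so $t+1$ is high. If $n(t)$ is high, then $s_\rho(w_t)=p_\rho\le p_Q$, so $t+1$ is low.

Start from a history whose dates are low. By induction every date is low or high, and $t+1$ has the type opposite to that of $n(t)$. Because $n(t)\to\infty$, the type cannot be eventually constant. Outcomes are therefore at most $p_Q$ infinitely often and equal to $p_H$ infinitely often. Likewise, the wage equals $1$ infinitely often and is at least $2$ infinitely often. \qed

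\end{document}
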